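# SPLINE SMOOTHING: RECOGNIZING THE EQUIVALENT KERNEL FROM THE TRACE AND THE DETERMINANT

Claude

*Autonomous unpublished manuscript*

The hat matrix $A$ of a cubic smoothing spline is considered, for an arbitrary weighted design in the unit interval and smoothing parameter $\lambda\le1$. It is shown that minus the logarithm of the product of the nonzero eigenvalues of $I-A$ is at least four times the trace of $A$, apart from a term of order $\log(e/\lambda)$. The constant four is best possible. If the trace is large compared with $\log(e/\lambda)$, asymptotic equality forces the weight function to be locally Silverman's variable kernel, except at points carrying a vanishing proportion of the total leverage. The converse holds when the trace has its usual order $\lambda^{-1/4}$. The results extend to thin plate splines of order $r>d/2$ in $d$ dimensions, with four replaced by $2r/d$ and a further remainder of lower order than the trace.

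*Key words and phrases.* Smoothing spline, thin plate spline, equivalent kernel, hat matrix, degrees of freedom, information gain, boundary effect.

## 1. Introduction

Suppose that observations $Y_i$ are taken at distinct points $t_1,\dots,t_n$ of $[0,1]$ and are given positive weights $w_i$ summing to one. The cubic smoothing spline minimizes

$$\lambda\int g''^2+\sum w_i\{Y_i-g(t_i)\}^2, \tag{1.1}$$

and can be written $\hat g(s)=\sum G(s,t_i)w_iY_i$. Its hat matrix has entries $A_{ij}=G(t_i,t_j)w_j$, and $A_{ii}$ is the *leverage* of $t_i$. Silverman (1984) showed that, when the design is close to a smooth positive density $f$,

$$G(s,t)\doteq\frac1{f(t)h(t)}\,\kappa\Big(\frac{s-t}{h(t)}\Big),\qquad h(t)=\{\lambda/f(t)\}^{1/4}, \tag{1.2}$$

where $\kappa$ has Fourier transform $(1+k^4)^{-1}$. For refinements see Messer and Goldstein (1993), Nychka (1995), Eggermont and LaRiccia (2006) and Schwarz and Krivobokova (2016). All these authors start from a regular design and deduce the form of $G$.

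The number four occurs twice in Silverman's paper. It determines the exponent in (1.2), and in his Sections 5 and 6 it is the factor by which leverage is increased at the boundary. We ask what remains of this number for a design with no regularity at all, and whether its appearance is itself evidence that (1.2) holds.

Both questions can be answered in terms of

$$N=\operatorname{tr}A-2,\qquad L=-\log{\det}_+(I-A),$$

where $\det_+$ is the product of the nonzero eigenvalues. The first quantity counts the degrees of freedom beyond a straight line, and the second appears in the generalized likelihood of Wahba (1985). We shall prove that, for every design and every $\lambda\le1$,

$$L\ge4N-2-\tfrac73\log(1/\lambda). \tag{1.3}$$

Moreover, when $N$ is large compared with $\log(e/\lambda)$, the ratio $L/N$ can approach four only if (1.2) holds locally at points carrying almost all the leverage. Thus two numbers computed from the eigenvalues can certify the shape of the weight function, and even the existence of a local design density.

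The results are stated in Section 2, for splines of any order and dimension, and are compared with earlier work in Section 3. The inequality is proved in Section 4, and the case of near equality is treated in Section 5. Section 6 returns to the boundary factor.

## 2. The trace and the determinant: notation and results

Fix positive integers $r$ and $d$ with $2r>d$, and set

$$\gamma=2r/d,\qquad J(g)=\sum_{|\alpha|=r}\frac{r!}{\alpha!}\int_{\mathbb R^d}|\partial^\alpha g|^2 .$$

Let $H$ be the space of continuous functions whose weak derivatives of order $r$ are square integrable. Let $\Pi$ be the space of polynomials of degree less than $r$, and $p$ its dimension. A set is *unisolvent* if no nonzero member of $\Pi$ vanishes on it.

A *design* is a unisolvent set of distinct points $t_1,\dots,t_n$ in $[0,1]^d$, with positive weights $w_i$ summing to one. We take $0<\lambda\le1$. The thin plate spline minimizes (1.1) with $J(g)$ in place of $\int g''^2$. Its weight function $G$ is the reproducing kernel of $H$ for the squared norm $\lambda J(g)+\sum w_i|g(t_i)|^2$. Define $A$ and $L$ as before, and put $N=\operatorname{tr}A-p$. The cubic spline is the case $r=2$, $d=1$, $\gamma=4$.

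**THEOREM A.** *There is a constant $C_0$, depending only on $r$ and $d$, such that for every design and every $\lambda\le1$*

$$L\ge\gamma N-C_0\{\log(e/\lambda)+N^{1-1/d}\}. \tag{2.1}$$

*For the cubic spline the explicit bound (1.3) holds.*

To discuss equality we need a version of (1.2) which does not presuppose a density. Let $\kappa$ be the function on $\mathbb R^d$ with Fourier transform $(1+|k|^{2r})^{-1}$. Define $h=h(t)$ and $f=f(t)$ by

$$\lambda G(t,t)=\kappa(0)h^{2r-d},\qquad h=(\lambda/f)^{1/2r}. \tag{2.2}$$

Call $t$ *$\varepsilon$-regular* if

$$|fh^dG(t+h\xi,t+h\xi')-\kappa(\xi-\xi')|\le\varepsilon\quad\text{for all }|\xi|,|\xi'|\le1/\varepsilon. \tag{2.3}$$

The choice (2.2) makes the approximation exact at $\xi=\xi'=0$, so (2.3) is a statement about its shape. Let $N_\varepsilon$ be the total leverage of the design points which are not $\varepsilon$-regular.

**THEOREM B.** *Take any sequence of designs and smoothing parameters $\lambda\le1$ for which $N/\log(e/\lambda)\to\infty$. Then $\liminf L/N\ge\gamma$, and the following statements hold.*

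(i) *If $L/N\to\gamma$, then $N_\varepsilon/N\to0$ for every $\varepsilon>0$.*

(ii) *If $N_\varepsilon/N\to0$ for every $\varepsilon>0$, and also $\liminf\lambda^{1/\gamma}N>0$, then $L/N\to\gamma$.*

Part (i) makes no assumption about spacings or weights, and allows $h(t)$ to vary over many orders of magnitude. The remarks in Section 5 show that $\gamma$ cannot be increased, and that the logarithm in (1.3) has the correct order.

An explicit calculation shows how the ratio behaves. For the cubic spline on an infinite equally spaced design, with spacing $\Delta$ and nominal bandwidth $h_0$, the hat matrix is a convolution. Its transfer function is $\theta/(1+\theta)$, where

$$\theta(\omega)=(\Delta/h_0)^4\,\frac{2+\cos\omega}{12(1-\cos\omega)^2}.$$

Put $x=\Delta^2/2h_0^2$ and suppose $x\le6$. The averages over $\omega$ of $\log(1+\theta)$ and $\theta/(1+\theta)$ are $\ell$ and $\frac12x\,d\ell/dx$, where $2\cosh(\ell/2)=x+(4+x^2/3)^{1/2}$. Their ratio is $4.007$, $4.15$ and $4.66$ when $\Delta/h_0$ is $1$, $2$ and $3$.

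## 3. Why should the ratio be four?

Let $N(b)$ be the value of $N$ when $\lambda$ is replaced by $\lambda/b$. The eigenvalue formulae (4.3) below give

$$L=\int_0^1N(b)\,db/b. \tag{3.1}$$

If (1.2) holds then $N(b)\doteq b^{1/4}N$, and so $L\doteq4N$. Theorem A says that, in the average (3.1) and up to its remainder, no design loses degrees of freedom faster than this as the smoothing is increased.

In the Bayesian model of Wahba (1978), $\frac12L$ is the information about the curve contained in the contrasts of the data. Formula (3.1) is then an instance of the relation between information and mean square error of Guo, Shamai and Verdú (2005).

The comparison of $L$ with $N$ has received much attention for general kernel methods, under the names information gain and effective dimension. For an individual design, the bounds of Calandriello et al. (2019, Proposition 5) place $L$ between $N$ and a logarithmic multiple of $N$; see also Flynn (2025). Janz, Akhavan and Tsybakov (2026) show that, for Matérn kernels, the maxima of the two quantities over designs have the same order. For splines, Theorem A replaces the constant one in the lower bound by the optimal constant $\gamma$, and Theorem B describes the extremal designs.

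The closest results in spectral theory appear to be those of Harrell and Stubbe (2010, 2011). They obtain universal trace inequalities for Schrödinger operators, with the semiclassical constant $d/2$; this corresponds to $r=1$. Their sum rules use the fact that the double commutator of the Laplacian with a coordinate is constant, which fails for $(-\Delta)^r$ when $r>1$. Our proof is instead modelled on the fact that the log determinant per row of a positive definite Toeplitz matrix decreases with its size (see Cover and Thomas, 1988). Here the rows are indexed by frequency, and truncation of the matrix is replaced by taking the minimum of the prior spectrum and one of its translates.

## 4. Proof of the inequality

Constants $C$ and $c_1$ are positive and depend only on $r$ and $d$, unless otherwise shown. Functions may be complex valued. We write $\bar dk=(2\pi)^{-d}dk$ and $\hat y(k)=\int y(t)e^{-ik\cdot t}dt$.

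We use two standard facts about $X=H/\Pi$ (Duchon, 1977; Meinguet, 1979). It is a Hilbert space with inner product $J(\cdot,\cdot)$, in which test functions are dense. The map $y\mapsto\tilde y=(2\pi)^{-d/2}|k|^r\hat y$ extends to a unitary map of $X$ onto $L^2(\mathbb R^d)$.

Let $m$ be the measure with mass $m_i=w_i/\lambda$ at $t_i$, and let $M=\operatorname{diag}(m_i)$. Then $\Gamma=\lambda G$ is the reproducing kernel for $J(g)+\int|g|^2dm$, and $A_{ii}=\Gamma(t_i,t_i)m_i$. Define

$$q(y)=\min_g\Big\{J(g)+\int|y-g|^2dm\Big\}. \tag{4.1}$$

This depends only on the vector of values of $y$ at the design points, which we also call $y$. It equals $y^*Ry$, where $R=M(I-A)$.

A *contrast* is a vector $c$ with $c^*y=0$ for all $y$ in $\Pi$. Put $e_k=(e^{ik\cdot t_i})_{i\le n}$ and $\sigma_0(k)=|k|^{-2r}$. The squared norm on $X$ of the functional $y\mapsto c^*y$ is

$$c^*K_0c=\int\sigma_0(k)|c^*e_k|^2\,\bar dk,$$

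where $K_0$ is defined only as a form on contrasts. The dual of (4.1) is

$$q(y)=\max_{\text{contrasts }c}\{2\operatorname{Re}c^*y-c^*(M^{-1}+K_0)c\}. \tag{4.2}$$

Choose a basis $z_j$ of the contrasts with $z_i^*M^{-1}z_j=\delta_{ij}$ and $z_i^*K_0z_j=\theta_j\delta_{ij}$. Then

$$R=\sum\frac{z_jz_j^*}{1+\theta_j},\qquad N=\sum\frac{\theta_j}{1+\theta_j},\qquad L=\sum\log(1+\theta_j). \tag{4.3}$$

Define the operator $P$ on $X$ by $J(Py,y)=q(y)$. Its nonzero eigenvalues are $\theta_j/(1+\theta_j)$, so that $N=\operatorname{tr}P$ and $L=-\operatorname{tr}\log(I-P)$. Acting on $\tilde y$, it has kernel

$$P(k,l)=(2\pi)^{-d}|k|^{-r}|l|^{-r}e_k^*Re_l .$$

Write $\nu(k)=P(k,k)$. Then $\int\nu=N$ and $|P(k,l)|^2\le\nu(k)\nu(l)$.

**LEMMA 1.** (a) *For every $\lambda>0$, $\nu(k)\le C\min(1,\lambda^{-1}|k|^{-2r})$. For the cubic spline one may take $C=1/2\pi$.*

(b) *Let $K$ be a nonnegative definite matrix with diagonal entries at most $b$, and suppose $K\le K_0$ on contrasts. Then*

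$$\log\det(I+MK)\le L+p\log\{1+b/(p\lambda)\}.$$

(c) *Let $\sigma$ be integrable with $0\le\sigma\le\sigma_0$, and put $K=\int\sigma(l)e_le_l^*\,\bar dl$. Then, for every vector $y$,*

$$y^*(M^{-1}+K)^{-1}y\ge y^*Ry+\int(\sigma_0-\sigma)(l)\,|e_l^*Ry|^2\,\bar dl .$$

PROOF. (a) Taking $g=0$ in (4.1) gives $q(e_k)\le1/\lambda$. Next let $T$ be the Taylor polynomial of $e^{ik\cdot t}$ of degree $r-1$ at the origin, and let $\chi$ be a fixed test function equal to one on the unit cube. All derivatives of $e^{ik\cdot t}-T$ of order at most $r$ are bounded by $C|k|^r$ on the support of $\chi$. The choice $g=T+\chi(e^{ik\cdot t}-T)$ therefore gives $q(e_k)\le C|k|^{2r}$. In the cubic case, continue $e^{ikt}$ linearly outside $[0,1]$ to obtain $q(e_k)\le k^4$.

(b) Complete the vectors $M^{-1/2}z_j$ to an orthonormal basis, and apply Hadamard's inequality to $I+M^{1/2}KM^{1/2}$. The first $n-p$ diagonal entries are at most $1+\theta_j$. The remaining $p$ have sum at most $p+\operatorname{tr}MK\le p+b/\lambda$.

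(c) The left side is at least $2\operatorname{Re}c^*y-c^*(M^{-1}+K)c$ for every $c$. Take $c=Ry$, which attains the maximum in (4.2). □

We now prove Theorem A with an extra term that will be needed later. Let $v$ be a uniformly distributed unit vector, with expectation $E$. For $a>0$ and nonzero $k,l$ define

$$\Omega_a(k,l)=E\int_a^\infty1\{u<k\cdot v\}\,\frac{4r\,k\cdot v}{|k|^2}\Big(1-\frac{|l|^{2r}}{|l-2uv|^{2r}}\Big)_+du .$$

Let $S$ be the left side of (2.1) minus the right side.

**PROPOSITION 1.** *For a suitable $C_0$,*

$$S\ge\iint\Omega_1(k,l)|P(k,l)|^2\,dk\,dl .$$

PROOF. Fix $v$. For $u>0$ put

$$\sigma_u(k)=\min\{\sigma_0(k),\sigma_0(k-2uv)\},\qquad K_u=\int\sigma_u(k)e_ke_k^*\,\bar dk,$$

$$F(u)=\log\det(I+MK_u),\qquad\phi_u(k)=e_k^*(M^{-1}+K_u)^{-1}e_k .$$

The integral of $\sigma_u$ is a constant multiple of $u^{d-2r}$, so $F(u)\to0$ as $u\to\infty$. Differentiation under the integral gives $F'(u)=\int(\partial_u\sigma_u)\phi_u\,\bar dk$.

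The function $\sigma_u$ is invariant under the reflection $k\mapsto k'=2uv-k$. We have $e_{k'}=D\bar e_k$, where $D=\operatorname{diag}(e^{2iuv\cdot t_i})$. Hence $K_u=D\bar K_uD^*$. Since $D$ is unitary and commutes with the real matrix $M$, it follows that

$$\phi_u(k')=\phi_u(k). \tag{4.4}$$

On $\{k\cdot v>u\}$ we have $\sigma_u=\sigma_0$, which does not depend on $u$. On $\{k\cdot v<u\}$ we have $\sigma_u(k)=\sigma_0(k')$, with derivative $-4r(k'\cdot v)|k'|^{-2}\sigma_0(k')$. Change variables to $k'$ and use (4.4) to obtain

$$-F'(u)=\int_{k\cdot v>u}\frac{4r\,k\cdot v}{|k|^2}\,\sigma_0(k)\phi_u(k)\,\bar dk . \tag{4.5}$$

By Lemma 1(c),

$$(2\pi)^{-d}\sigma_0(k)\phi_u(k)\ge\nu(k)+\int\{1-\sigma_u(l)/\sigma_0(l)\}|P(k,l)|^2\,dl .$$

Substitute this in (4.5), integrate over $u>1$ and average over $v$. The result is

$$EF(1)\ge\int\frac{4r\,E\{(k\cdot v)(k\cdot v-1)_+\}}{|k|^2}\,\nu(k)\,dk+\iint\Omega_1|P|^2 . \tag{4.6}$$

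Now $E(k\cdot v)_+^2=|k|^2/2d$ and $E(k\cdot v)_+\le|k|/2$. The coefficient of $\nu$ in (4.6) is therefore at least $(\gamma-2r/|k|)_+$, and the first integral is at least

$$\gamma N-2r\int\min(1,|k|^{-1})\,\nu(k)\,dk . \tag{4.7}$$

If $d=1$, Lemma 1(a) bounds the integral in (4.7) by $C\log(e/\lambda)$. If $d\ge2$, split it at $|k|=N^{1/d}$. Using $\nu\le C$ inside and $\int\nu=N$ outside gives the bound $CN^{1-1/d}$. Finally, Lemma 1(b) gives $F(1)\le L+C\log(e/\lambda)$. □

This proves (2.1). In the cubic case the term subtracted in (4.7) is at most $\pi^{-1}\{5+\log(1/\lambda)\}$. The diagonal entries of $K_1$ are $1/3\pi$, so $F(1)\le L+2\log\{1+1/(6\pi\lambda)\}$. Since $5/\pi+2\log(1+1/6\pi)<2$ and $2+1/\pi<7/3$, we obtain (1.3).

## 5. Proof and discussion of Theorem B

Proposition 1 shows that, when $S$ is small, $P$ mixes different frequencies very little. We shall localize this statement in position and scale, and then show that a smoother which does not mix frequencies must have a uniform design.

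For $z=(x,a)$ in $\mathbb R^d\times(0,\infty)$ define

$$y_z(t)=a^{r-d/2}y\{(t-x)/a\},\qquad m_z(B)=a^{2r-d}m(x+aB),\qquad dz=a^{-d-1}dx\,da .$$

The map $y\mapsto y_z$ is unitary on $X$. The definitions of $q$, $P$ and $\Gamma$ apply to any measure with finite unisolvent support in $\mathbb R^d$. A change of variables gives

$$q_m(y_z)=q_{m_z}(y),\qquad\Gamma_{m_z}(\xi,\xi')=a^{d-2r}\Gamma_m(x+a\xi,x+a\xi'). \tag{5.1}$$

In particular, (2.3) compares $\Gamma_{m_z}$ with $\kappa$, for $z=(t,h(t))$.

Fix a radial test function $\psi\ge0$, supported in the unit ball and positive on $|t|\le\frac12$. Normalize it so that $\int_0^\infty|ak|^{2r}|\hat\psi(ak)|^2da/a=1$ for $k\ne0$. Plancherel's theorem gives Calderón's formula $\int|J(y,\psi_z)|^2dz=J(y)$; see Frazier, Jawerth and Weiss (1991). Put $\rho(z)=q(\psi_z)$, so that $0\le\rho\le J(\psi)$. Applying Plancherel's theorem to each eigenfunction of $P$,

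$$\int\rho(x,a)a^{-d}dx=\int|ak|^{2r}|\hat\psi(ak)|^2\nu(k)\,dk,\qquad\int\rho\,dz=N. \tag{5.2}$$

The first lemma bounds the contribution of very small and very large values of $\rho$. Write $L_*=L+\log(e/\lambda)$.

**LEMMA 2.** *For $0<\eta\le2^{-2r}$,*

$$\int_{\rho<\eta}\rho\,dz\le C\eta^{1-1/\gamma}L_*+C,\qquad\int_{\rho>(1-\eta)J(\psi)}\rho\,dz\le\frac{L}{\log(1/\eta)} .$$

PROOF. Calderón's formula and Jensen's inequality give

$$L=\int J\{-\log(I-P)\psi_z,\psi_z\}\,dz\ge-J(\psi)\int\log\{1-\rho/J(\psi)\}\,dz .$$

This proves the second bound.

For the first, put $\mu(x,a)=a^{2r-d}m\{t:|t-x|<a\}$. Taking $g=0$ in (4.1) shows that $\rho\le C\mu$. We claim that

$$\int_{a\le1}\min(1,\mu)\,dz\le CL_*. \tag{5.3}$$

Regard $\psi_z$ as a vector of values at the design points, and let $K(a)$ be the integral of $\psi_z\psi_z^*\,dz$ over scales less than $a$. Its entries are at most $Ca^{2r-d}$. By Calderón's formula, $K(a)\le K_0$ on contrasts. Also

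$$\frac d{da}\log\det\{I+MK(a)\}=\int\psi_z^*\{M^{-1}+K(a)\}^{-1}\psi_z\;a^{-d-1}dx .$$

Choose $c_i=m_i1\{|t_i-x|<a/2\}$. If $c\ne0$, the Cauchy–Schwarz inequality gives

$$\psi_z^*\{M^{-1}+K(a)\}^{-1}\psi_z\ge\frac{|c^*\psi_z|^2}{c^*\{M^{-1}+K(a)\}c}\ge c_1\min\{1,\mu(x,a/2)\},$$

and the last bound is zero if $c=0$. Integrating over $a\le2$ and using Lemma 1(b) proves (5.3).

Now let $\delta=\eta^{1/2r}\le\frac12$. For $a\le1$, divide $\mathbb R^d$ into cubes $I$ of diameter $a/4$, and let $I^+$ be the $a/2$-neighbourhood of $I$. Then

$$\begin{aligned}\int_I\min\{\eta,\mu(x,\delta a)\}(\delta a)^{-d}dx&\le C\delta^{2r-d}\min\{1,a^{2r-d}m(I^+)\}\\&\le C\delta^{2r-d}\int_I\min\{1,\mu(x,a)\}a^{-d}dx .\end{aligned}$$

By (5.3), scales below $\delta$ contribute at most $C\delta^{2r-d}L_*$ to the first integral of the lemma. At scales between $\delta$ and $1$, $\rho$ vanishes for $x$ outside a fixed bounded set, so these contribute at most $C\eta\delta^{-d}=C\delta^{2r-d}$. Scales above $1$ contribute at most $C$, by (5.2) and the bound $\nu\le C$. Since $\delta^{2r-d}=\eta^{1-1/\gamma}$, the proof is complete. □

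By a *box* we mean a closed rectangle in $\mathbb R^d$ with rational vertices and nonempty interior, not containing the origin. For a box $B$, let $y^B$ be the element of $X$ with $\tilde y^B=1_B$. Write $q(y,y')=J(Py,y')$.

**LEMMA 3.** *If $B$ and $B'$ are disjoint boxes, then*

$$\int|q(y_z^B,y_z^{B'})|^2dz\le C(B,B')(S+1).$$

PROOF. We have

$$q(y_z^B,y_z^{B'})=a^d\iint_{ak\in B',\,al\in B}P(k,l)e^{i(k-l)\cdot x}dk\,dl .$$

Plancherel's theorem in the variable $k-l$, followed by the Cauchy–Schwarz inequality, gives

$$\int|q(y_z^B,y_z^{B'})|^2a^{-d}dx\le C(B)\iint_{ak\in B',\,al\in B}|P(k,l)|^2dk\,dl . \tag{5.4}$$

The functions $\Omega_a(k,l)+\Omega_a(l,k)$ are lower semicontinuous and increase as $a\downarrow0$. Their limit is positive when $k\ne l$. To see this, suppose $|l|\le|k|$. For $v$ near $k/|k|$ the interval $\max(0,l\cdot v)<u<k\cdot v$ is nonempty, and the integrand defining $\Omega_a$ is positive there.

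By compactness, these functions are bounded away from zero on $B'\times B$ for all $a$ below some $a_0>0$. Moreover $\Omega_a(ak,al)=\Omega_1(k,l)$, and $|P(k,l)|$ is symmetric. For each $k$, the set of $a$ with $ak\in B'$ has uniformly bounded measure $da/a$. Proposition 1 therefore bounds the integral of (5.4) over $a\le a_0$ by $C(B,B')S$. For $a>a_0$ the right side of (5.4) is at most $C(B,B')a^{-2d}$, because $P(k,l)$ is bounded. □

There are countably many pairs of disjoint boxes. We can thus form a sum $\mathcal D(z)$ of all the integrands in Lemma 3, with fixed positive coefficients, such that

$$\int\mathcal D(z)\,dz\le S+1. \tag{5.5}$$

The next two lemmas concern sequences $m^j$ of measures with finite unisolvent support in $\mathbb R^d$. We denote the associated objects by $q_j$, $P_j$ and $\Gamma_j$. Convergence of measures is vague convergence.

We shall need a consequence of the Sobolev embedding theorem. Every nonempty open set contains closed balls $B_1,\dots,B_p$ such that any choice of one point from each is unisolvent. For every compact set $V$, the Sobolev and Poincaré inequalities give $\sup_V|g|^2\le C\{J(g)+\sum_i\min_{B_i}|g|^2\}$, with $C$ depending on $V$ and the balls. Hence, if $\liminf m^j(B)>0$ for every ball $B$ in some nonempty open set, then for large $j$

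$$\sup_V|g|^2\le C_V\Big\{J(g)+\int|g|^2dm^j\Big\}. \tag{5.6}$$

By compactness of the embedding, a sequence $g_j$ for which the right side is bounded has a subsequence converging locally uniformly, and weakly in $X$.

**LEMMA 4.** *Suppose that $q_j(y^B,y^{B'})\to0$ for every pair of disjoint boxes, and that $\eta\le q_j(\psi)\le(1-\eta)J(\psi)$ for some fixed $\eta>0$. Then there is a $\tau$ in $(0,\infty)$ such that, along a subsequence, $m^j\to\tau\,dt$ and*

$$q_j(\psi)\to\Phi(\tau)=\int|k|^{2r}|\hat\psi(k)|^2\frac{\tau}{\tau+|k|^{2r}}\,\bar dk .$$

PROOF. We pass to subsequences without comment. Let $P_j$ converge in the weak operator topology to $P_\infty$. Acting on $\tilde y$, the limit leaves $L^2(B)$ invariant for every box $B$. It is therefore multiplication by a function $\beta(k)$ with values in $[0,1]$. The bounds on $q_j(\psi)$ show that $P_\infty$ is neither $0$ nor $I$.

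For $y$ in $X$, let $g_j[y]$ minimize $J(y-g)+\int|g|^2dm^j$. Both $J(g_j[y])$ and $\int|g_j[y]|^2dm^j$ are at most $J(y)$. The Euler equation gives

$$g_j[y]=(I-P_j)y\ \text{ in }X,\qquad g_j[y]\,m^j=(-\Delta)^rP_jy . \tag{5.7}$$

Suppose that $m^j(B)\to\infty$ for every ball $B$. Then (5.6) applies, and every locally uniform limit of $g_j[y]$ has a zero in every closed ball. The limit is thus zero, which gives $P_\infty=I$, a contradiction. So we may assume that $m^j$ converges on some open ball $U$ to a measure $m^\infty$.

If $m^\infty$ vanished on a nonempty open subset of $U$, a nonzero test function $\varphi$ supported there would satisfy $q_j(\varphi)\le\int|\varphi|^2dm^j\to0$. Since $\hat\varphi\ne0$ almost everywhere, this would give $\beta=0$. Hence $m^\infty$ charges every such subset, and (5.6) applies.

By a diagonal argument, $g_j[y]$ converges locally uniformly to a limit $g[y]$ for every $y$. This limit is linear in $y$, and (5.7) gives

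$$g[y]=(I-P_\infty)y\ \text{ in }X,\qquad g[y]\,m^\infty=(-\Delta)^rP_\infty y\ \text{ on }U. \tag{5.8}$$

Let $\mathcal B$ be the space of $L^2$ functions with compactly supported Fourier transform. For $y$ in $\mathcal B$, the function $g[y]$ is a member of $\mathcal B$ plus a member of $\Pi$, and so is analytic. Since $P_\infty$ commutes with differentiation,

$$\pi_i[y]=g[\partial_iy]-\partial_ig[y]$$

lies in $\Pi$. Differentiating the second equation of (5.8) gives

$$g[y]\,\partial_im^\infty=\pi_i[y]\,m^\infty\quad\text{on }U,\qquad i=1,\dots,d .$$

The functions in $\mathcal B$ whose transforms vanish outside $\{\beta<1\}$ form an infinite dimensional space, on which $I-P_\infty$ is injective. The equations $\pi_i[y]=0$ impose only $dp$ linear conditions. We can therefore satisfy them with $g[y]\not\equiv0$. On a ball in $U$ where this $g[y]$ has no zeros, all first derivatives of $m^\infty$ vanish. Thus $m^\infty=\tau\,dt$ on that ball, with $\tau>0$.

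For every $y$ in $\mathcal B$, equation (5.8) and analyticity now give

$$\tau g[y]=(-\Delta)^rP_\infty y\quad\text{on all of }\mathbb R^d. \tag{5.9}$$

The right side is in $L^2$, so $g[y]$ has no polynomial part. Taking transforms yields $\tau(1-\beta)=|k|^{2r}\beta$, and hence $q_j(\psi)\to\Phi(\tau)$.

Finally, fix any ball. Choose $\hat y\ge0$, nonzero and supported so near the origin that $\operatorname{Re}g[y]>0$ on the closure of the ball. By (5.7) and (5.9), $g_j[y]m^j\to\tau g[y]\,dt$ as distributions. Since $g_j[y]\to g[y]$ uniformly on the ball, the measures $m^j$ are locally bounded there, and their only possible limit is $\tau\,dt$. □

**LEMMA 5.** *Let $0<\tau<\infty$. Then $m^j\to\tau\,dt$ if and only if, locally uniformly,*

$$\Gamma_j(\xi,\xi')\to\tau^{1/\gamma-1}\kappa\{\tau^{1/2r}(\xi-\xi')\}.$$

PROOF. Let $\xi_j\to\xi$ and put $g_j=\Gamma_j(\cdot,\xi_j)$. Then

$$(-\Delta)^rg_j+g_jm^j=\delta_{\xi_j},\qquad J(g_j)+\int g_j^2\,dm^j=g_j(\xi_j). \tag{5.10}$$

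Suppose $m^j\to\tau\,dt$. By (5.6), both sides of the second equation are bounded. Every limit $g$ of a subsequence lies in $L^2$ and solves $(-\Delta)^rg+\tau g=\delta_\xi$. The Fourier transform identifies it as the stated kernel.

Conversely, if the kernels converge, the first equation gives $g_jm^j\to\tau g\,dt$ as distributions. Since $g$ is positive near $\xi$, the last step of the previous proof shows that $m^j\to\tau\,dt$ near $\xi$. The point $\xi$ is arbitrary. □

These lemmas yield a finite sample form of Theorem B(i).

**PROPOSITION 2.** *Given $\varepsilon,\varepsilon'>0$, there is a constant $C(\varepsilon,\varepsilon')$ such that, for every design and every $\lambda\le1$,*

$$N_\varepsilon\le\varepsilon'\{L+\log(e/\lambda)\}+C(\varepsilon,\varepsilon')(S+1).$$

PROOF. Put $\omega=\psi/\int\psi$ and $\Psi(b)=\Phi(b^{2r})/\{\kappa(0)b^d\}$. A change of variables gives

$$\kappa(0)\Psi(b)=\int\frac{|bk|^{2r}|\hat\psi(bk)|^2}{1+|k|^{2r}}\,\bar dk,$$

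so $\int_0^\infty\Psi(b)\,db/b=1$. Define

$$\rho_\varepsilon(z)=\sum A_{ii}\,\omega\{(t_i-x)/a\}\,\Psi\{a/h(t_i)\},$$

where the sum is over the $\varepsilon$-regular design points. Then

$$\int\rho_\varepsilon\,dz=N+p-N_\varepsilon . \tag{5.11}$$

Fix $0<\eta\le2^{-2r}$. We claim that there is a $\delta>0$, not depending on the design or on $\lambda$, such that

$$\eta\le\rho(z)\le(1-\eta)J(\psi)\ \text{ and }\ \mathcal D(z)<\delta\quad\text{imply}\quad\rho_\varepsilon(z)\ge(1-\eta)\rho(z). \tag{5.12}$$

Otherwise there is a sequence of counterexamples with $\mathcal D(z)\to0$. By (5.1) and Lemma 4, along a subsequence $m_z\to\tau\,dt$ and $\rho(z)\to\Phi(\tau)>0$.

Lemma 5 and (5.1) now have three consequences, uniformly over the design points with $|t_i-x|\le a$. First, $a/h(t_i)\to\tau^{1/2r}$. Second, these points are eventually all $\varepsilon$-regular. Third, $A_{ii}$ is asymptotic to $\kappa(0)\tau^{1/\gamma-1}$ times the mass of the corresponding atom of $m_z$. Therefore

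$$\rho_\varepsilon(z)\to\kappa(0)\tau^{1/\gamma}\Psi(\tau^{1/2r})=\Phi(\tau).$$

This contradiction proves (5.12).

By (5.5), the integral of $\rho$ over $\{\mathcal D\ge\delta\}$ is at most $J(\psi)(S+1)/\delta$. Combining this with (5.2), (5.11), (5.12) and Lemma 2,

$$N_\varepsilon\le p+\eta N+C\eta^{1-1/\gamma}L_*+C+\frac L{\log(1/\eta)}+\frac{J(\psi)(S+1)}\delta .$$

Since $N\le L\le L_*$, it remains only to choose $\eta$ small enough. □

PROOF OF THEOREM B. The hypothesis implies $N\to\infty$, so the remainder in (2.1) is $o(N)$. This gives $\liminf L/N\ge\gamma$. If $L/N\to\gamma$, then $S=o(N)$ and $L_*=O(N)$. Part (i) follows from Proposition 2, because $\varepsilon'$ is arbitrary.

For (ii), choose $\varepsilon$ tending to zero so slowly that $N_\varepsilon/N\to0$. Fix $b$ in $(0,1)$, and let $A_{ii}(b)$ be the leverage for the measure $bm$. Since

$$J(g)+b\int|g|^2dm\ge b\Big\{J(g)+\int|g|^2dm\Big\},$$

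we have $A_{ii}(b)\le A_{ii}$ for every $i$.

Along any sequence of $\varepsilon$-regular design points, Lemma 5 gives $m_z\to dt$, where $z=(t_i,h(t_i))$. Applying the lemma to $bm_z$ gives $A_{ii}(b)/A_{ii}\to b^{1/\gamma}$. The convergence is thus uniform over the regular points, and so $N(b)/N\to b^{1/\gamma}$.

Lemma 1(a) gives $N(b)\le C(b/\lambda)^{1/\gamma}$. By the extra assumption in (ii), $N(b)/N$ is eventually bounded by a fixed multiple of $b^{1/\gamma}$. Dominated convergence in (3.1) now yields $L/N\to\gamma$. □

**REMARKS.**

1. *The constant $\gamma$ is best possible.* Take equal weights on a regular grid, with $\lambda\to0$ and $n\lambda^{1/\gamma}\to\infty$. Put $a=\lambda^{1/2r}$ and $z=(t_i,a)$. Every limit of $m_z$ dominates Lebesgue measure on an orthant, so (5.6) gives $A_{ii}\le C/(n\lambda^{1/\gamma})$. The limit is Lebesgue measure on $\mathbb R^d$ if the distance of $t_i$ from the boundary, divided by $a$, tends to infinity. By Lemma 5, all but $o(n)$ points are $\varepsilon$-regular, with $A_{ii}\sim\kappa(0)/(n\lambda^{1/\gamma})$. Part (ii) applies, and $L/N\to\gamma$.

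2. *The logarithm in (1.3) cannot be replaced by a term of smaller order.* Take $t_i=4^{-i}$ and $m_i=\frac34t_i^{-3}$ for $i\le n$, with $\lambda=1/\sum m_i\ge64^{-n}$. On contrasts, $K_0$ agrees with the integrated Wiener covariance $K(s,t)=s^2(3t-s)/6$, $s\le t$. The matrix $M^{1/2}KM^{1/2}$ has diagonal entries $\frac14$, and its other entries lie between $0$ and $\frac38\,2^{-|i-j|}$. Its norm is therefore at most one, so $\theta_j\le1$ and $\sum\theta_j\ge n/4-2$. Hence $L\le2N$ and $4N-L\ge n/4-2$. We do not know whether the term $N^{1-1/d}$ is needed when $d\ge2$.

3. The function $f$ in (2.2) is a genuine local density. As $\varepsilon\to0$, Lemma 5 shows that the weighted design, viewed on the scale $h(t)$ about an $\varepsilon$-regular point, tends to the uniform distribution of density $f(t)$. In part (i), therefore, the law $h=(\lambda/f)^{1/2r}$ relates the bandwidth to a density whose existence has been deduced from the eigenvalues.

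4. The approximation (2.3) holds on bounded multiples of the bandwidth, whereas Silverman's, under his assumptions, is uniform over the whole interval. Also, the constant in Proposition 2 is obtained by compactness and is not explicit.

## 6. Leverage at the boundary

Return to the cubic spline, with $t_1<\dots<t_n$. Let $A_i^*$ be the leverage of $t_i$ when all later observations are discarded, keeping $\lambda$ and the remaining weights unchanged. Each point is thereby placed in turn on the boundary. For a dense regular design, Silverman's boundary kernel gives $A_i^*\doteq4A_{ii}$ away from the ends of the interval. The following result shows that the factor four survives, in aggregate, as a lower bound.

**COROLLARY.** *For every design in $[0,1]$ and every $\lambda\le1$,*

$$\sum_{i=3}^n\log\frac1{1-A_i^*}\ \ge\ L\ \ge\ 4\sum_{i=1}^nA_{ii}-10-\tfrac73\log(1/\lambda). \tag{6.1}$$

PROOF. The second inequality is (1.3). For the first, let $Z$ be any matrix whose columns form a basis of the contrasts. By (4.3),

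$$e^L=\frac{\det Z^*(M^{-1}+K_0)Z}{\det Z^*M^{-1}Z}.$$

For $3\le i\le n$, let $\mathcal C_i$ be the set of contrasts supported on the first $i$ points and having $c_i=1$. Choose one column of $Z$ from each $\mathcal C_i$. By Gram–Schmidt orthogonalization, each determinant is the product over $i$ of the minimum of the corresponding quadratic form on $\mathcal C_i$.

In the denominator this minimum is at least $1/m_i$. In the numerator it equals $1/\{m_i(1-A_i^*)\}$, as is seen by applying (4.2) to the first $i$ points, with $y$ the $i$th unit vector. Thus $e^L\le\prod(1-A_i^*)^{-1}$. □

Consider Wahba's model, in which the curve is an integrated Wiener process plus a diffuse straight line and the errors have variances $1/m_i$. Then $A_{ii}/m_i$ is the variance of $g(t_i)$ given all the data. Its variance given only the earlier data is $A_i^*/\{m_i(1-A_i^*)\}$.

Suppose that $N/\log(e/\lambda)\to\infty$. Since $x/(1-x)\ge-\log(1-x)$, inequality (6.1) shows that the weighted sum of these prediction variances is asymptotically at least four times the weighted sum of the smoothing variances, however the observations are spaced. If the ratio tends to four then so does $L/N$. Theorem B then shows that the spline is locally a variable kernel smoother at points carrying almost all the leverage.
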